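\documentclass[a4paper,12pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\TT}{\mathcal T}
\newcommand{\HH}{\mathcal H}
\newcommand{\II}{\mathcal I}
\newcommand{\NN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\title[Concentration implies Wasserstein contraction]{Uniform concentration implies Wasserstein contraction for elliptic diffusions and their Euler schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

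\begin{document}

\begin{abstract}
We consider a diffusion with Lipschitz drift and constant diffusivity $T>0$, or its Euler scheme with a small step. We show that it contracts the $L^2$-Wasserstein distance exponentially fast, up to a multiplicative constant, if and only if its transition laws are concentrated uniformly in time and in the starting point. Arbitrarily weak concentration suffices: for some $r>0$ and $\alpha<1/2$, no transition law gives mass at least $\alpha$ to each of two sets more than $r$ apart. We do not assume dissipativity, reversibility or high diffusivity, and the constants depend neither on the dimension nor on the step size. If $K$ is a one-sided Lipschitz constant of the dynamics, our rate is $e^{-Kr^2/(8T)}$ up to polynomial factors, and concentration is only needed until the inverse of this rate. For diffusions, the exponent is optimal in both respects. The same hypothesis yields a log-Sobolev inequality and contraction in every $L^p$-Wasserstein distance, $1\le p\le\infty$. When contraction fails, the worst-case variance of Lipschitz observables must grow at least logarithmically in time.
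\end{abstract}

\maketitle

\section{Introduction}

Let $(Q_t)$ be a Markov semigroup on $\R^d$, in discrete or continuous time. Following \cite{LMM}, we speak of a weak $L^p$-Wasserstein contraction when there are $M\ge1$ and $h>0$ such that
\begin{equation}\label{eq:contraction}
\W_p(\mu Q_t,\nu Q_t)\le Me^{-ht}\,\W_p(\mu,\nu)
\end{equation}
for all $t$ and all probability measures $\mu,\nu$. One of the main uses of \eqref{eq:contraction} is to control fluctuations. For $p=1$ it leads to concentration inequalities that are uniform in time \cite{DGW,Ollivier}, and for $p=2$ it leads to uniform Poincar\'e inequalities, even without reversibility \cite{Mon22,LMM}.

For the diffusion process
\begin{equation}\label{eq:diffusion}
dX_t=b(X_t)\,dt+\sqrt{2T}\,dW_t,
\end{equation}
the case $M=1$ is completely understood. For any $p$, it is equivalent to the inequality $\langle x-y,b(x)-b(y)\rangle\le-h|x-y|^2$ for all $x,y$, see \cite{vRS,Mon20}. For $M>1$, most known results are sufficient conditions on the drift. Eberle \cite{Eberle} obtained \eqref{eq:contraction} with $p=1$ for drifts that are contractive only at large distances. Monmarch\'e \cite{Mon22} reached $p\ge2$ at high diffusivity, and later gave further criteria based on the synchronous coupling \cite{Mon26}. Very recently, Lu \cite{Lu} treated all $p\in[1,\infty]$ and all $T>0$ for drifts that derive from a semiconvex potential and are contractive at large distances. He also showed that, for semiconvex potentials, the case $p=\infty$ is equivalent to a uniform log-Sobolev inequality for the transition laws.

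A parallel theory exists for the Euler scheme
\begin{equation}\label{eq:chain}
X_{t+\delta}=X_t+\delta b(X_t)+\sqrt{2T}\,(W_{t+\delta}-W_t),\qquad t\in\delta\mathbb N.
\end{equation}
Here the case $p=1$ is due to Eberle and Majka \cite{EM}. Liu, Majka and Monmarch\'e \cite{LMM} proved the case $p=2$ under contractivity at infinity and at high diffusivity, also for weakly interacting particles. They then deduced Poincar\'e and concentration inequalities.

The purpose of this paper is to reverse that deduction. We show that the weakest of these consequences already implies the contraction. Call a probability measure $m$ \emph{$(r,\alpha)$-concentrated} if, for Borel sets $A$ and $B$,
\begin{equation}\label{eq:conc}
m(A)\ge\alpha\ \text{ and }\ m(B)\ge\alpha\quad\Longrightarrow\quad\dist(A,B)\le r.
\end{equation}
The condition becomes weaker as $\alpha$ increases, and at $\alpha=1/2$ it holds for every measure with a positive density. Suppose that $b$ is Lipschitz, that $\delta$ is small, and that all transition laws satisfy \eqref{eq:conc} with the same $r$ and the same $\alpha<1/2$. We prove that \eqref{eq:contraction} then holds for every $p\in[1,\infty]$, with dimension-free constants. The hypothesis never compares two starting points and does not ask anything to decay in time. It is also necessary. For finite $p$ we obtain a rate of order $e^{-Kr^2/(8T)}$, where $K$ is a one-sided Lipschitz constant, and we only need \eqref{eq:conc} up to a time of order $e^{Kr^2/(8T)}$. For diffusions, neither exponent can be improved.

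\begin{example}
Suppose that each transition law gives mass at least $0.51$ to some ball of diameter $r$, whose centre may depend arbitrarily on the time and the starting point. Any set of mass at least $0.495$ meets this ball, so \eqref{eq:conc} holds and the process is contractive. In particular, a diffusion with Lipschitz drift satisfies \eqref{eq:contraction} as soon as the covariance matrix of $X_t$ is bounded uniformly in $t$ and in the deterministic starting point. On the other hand, a periodic drift with deep wells keeps the laws concentrated for an exponentially long time and is never contractive. This explains the length of our time horizon.
\end{example}

The closest results in spirit concern a single measure. E.~Milman \cite{Mil09} proved that arbitrarily weak concentration implies a Poincar\'e inequality for log-concave measures. Under a negative lower bound on the curvature, the corresponding theorem \cite{Mil10} requires Gaussian concentration strong enough to compensate for that bound. Gozlan, Roberto and Samson \cite{GRS} replaced convexity by uniformity over tensor powers. We replace it by uniformity over starting points and times.

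The main new step is an optional stopping argument. Concentration only controls sets of probability close to $1/2$. However, the conditional probability of a rare event $\{X_t\in A\}$ is a continuous martingale, so it has to pass through $1/2$ before the event can occur. At that moment the conditional law of $X_t$ is again essentially a transition law, and the hypothesis applies to it.

The other ingredients have precedents. Our estimate for balanced sets is in the spirit of Ledoux's semigroup proof \cite{Ledoux} of Milman's results. Martingales of measures are central to Eldan's stochastic localization \cite{Eldan}. The passage from Poincar\'e inequalities to exponential decay resembles Datko's theorem \cite{Datko}. For the step from the log-Sobolev inequality to $\W_\infty$ we adapt the strategy of \cite{Lu} to non-gradient drifts and discrete time.

The paper is organised as follows. Section~\ref{sec:main} contains the statements. The main result, Theorem~\ref{thm:main}, is proved in Section~\ref{sec:proofmain}, using finite-time estimates that are established in Section~\ref{sec:local}. Section~\ref{sec:LSI} deals with the log-Sobolev inequality and with $p>2$. The corollaries are proved in Section~\ref{sec:cor}, and the optimality of the exponent in Section~\ref{sec:sharp}.

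\section{Main results}\label{sec:main}

We treat \eqref{eq:diffusion} and \eqref{eq:chain} together. The value $\delta=0$ stands for the diffusion, with time set $\TT=[0,\infty)$. For $\delta>0$ we set $\TT=\{0,\delta,2\delta,\dots\}$. In both cases $(Q_t)_{t\in\TT}$ is the transition semigroup and $Q_t^x=Q_t(x,\cdot)$.

We write $\W_p$ for the Euclidean $L^p$-Wasserstein distance, $\HH$ for the relative entropy, and $\Phi$ for the standard normal distribution function. We put $A_z=\{\dist(\cdot,A)\le z\}$ and $\Ent_m(f)=m(f\log f)-m(f)\log m(f)$. For a Lipschitz function $f$, the symbol $|\nabla f|$ denotes the local Lipschitz constant, which equals the norm of the gradient almost everywhere. A measure $m$ satisfies the Poincar\'e, log-Sobolev, Talagrand or Gaussian isoperimetric inequality with constant $C$ if, respectively,
\begin{gather*}
\Var_m(f)\le C\,m(|\nabla f|^2),\qquad \Ent_m(f)\le\frac C2\,m\Big(\frac{|\nabla f|^2}{f}\Big),\\
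\W_2^2(\nu,m)\le2C\,\HH(\nu|m),\qquad \Phi^{-1}(m(A_z))\ge\Phi^{-1}(m(A))+z/\sqrt C.
\end{gather*}
Here $f$ is any Lipschitz function (positive in the second inequality), $\nu$ is any probability measure, $A$ is any Borel set and $z>0$.

\subsection{From concentration to contraction}

Our only structural condition is the following.

\begin{assumption}\label{ass:K}
The drift $b:\R^d\to\R^d$ is Lipschitz, and there is $K\ge0$ with $K\delta\le1$ such that
\begin{equation}\label{eq:K}
\langle x-y,b(x)-b(y)\rangle+\frac\delta2|b(x)-b(y)|^2\le K|x-y|^2\quad\text{for all }x,y\in\R^d.
\end{equation}
\end{assumption}

If $b$ is $L$-Lipschitz and $\delta L\le1/2$, one can take $K=2L$. Only $K$ enters our estimates, and it can be much smaller than $L$. For $\delta>0$, condition \eqref{eq:K} says that $\phi(x):=x+\delta b(x)$ is $\sqrt{1+2K\delta}$-Lipschitz. We define
\[
\Lambda_t=(1+2K\delta)^{t/\delta},\qquad\sigma_t^2=\frac TK(\Lambda_t-1),\qquad\beta_t=\frac{\Lambda_t}{\sigma_t^2}=\frac KT+\frac1{\sigma_t^2},
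\]
with $\Lambda_t=e^{2Kt}$ if $\delta=0$ and $\sigma_t^2=2Tt$ if $K=0$. Note that $\sigma_{t+s}^2=\sigma_t^2+\Lambda_t\sigma_s^2$ and $2Tt\le\sigma_t^2\le2Tt\Lambda_t$. We will use the following finite-time estimates.

\begin{proposition}\label{prop:local}
Let Assumption~\ref{ass:K} hold, let $t\in\TT\setminus\{0\}$ and $x,y\in\R^d$.
\begin{enumerate}
\item We have $\W_\infty(Q_t^x,Q_t^y)\le\sqrt{\Lambda_t}\,|x-y|$, and $|\nabla Q_tf|\le\sqrt{\Lambda_t}\,Q_t|\nabla f|$ for Lipschitz $f$.
\item The measure $Q_t^x$ is absolutely continuous and satisfies the four inequalities above with constant $\sigma_t^2$. For $s\in\TT$ and $v\in[0,2T\delta]$, the measure $\NN(x,vI_d)Q_s$ satisfies the Poincar\'e inequality with constant $\sigma_{s+\delta}^2$.
\item With $\beta=\beta_t$, every Borel set $A$ satisfies
\begin{equation}\label{eq:shift}
\Phi^{-1}(Q_t^y(A))\le\Phi^{-1}(Q_t^x(A))+\sqrt\beta\,|x-y|.
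\end{equation}
\item Let $\beta$ be any constant for which \eqref{eq:shift} holds for all $x,y,A$. Then, for $p>1$ and bounded measurable $f$,
\begin{align}
\int\big(dQ_t^y/dQ_t^x\big)^p\,dQ_t^x&\le e^{p(p-1)\beta|x-y|^2/2},\label{eq:renyi}\\
|\nabla Q_tf|^2(x)&\le\beta\Var_{Q_t^x}(f).\label{eq:revP}
\end{align}
If moreover $f\ge0$, then for almost every $x$,
\begin{equation}\label{eq:revLS}
|\nabla Q_tf|^2(x)\le2\beta\,Q_tf(x)\Ent_{Q_t^x}(f).
\end{equation}
\end{enumerate}
\end{proposition}

These bounds are essentially known, see \cite{BL,BGL} for diffusions and \cite{BSA} for discrete-time estimates of the type \eqref{eq:shift}. We give a proof in Section~\ref{sec:local}.

For $\alpha\in(0,1/2)$ and $r>0$, put
\begin{equation}\label{eq:Gamma}
\rho=r\sqrt{K/T},\qquad\Gamma=C_\alpha(1+\rho)^3e^{\rho^2/8},\qquad t_*=\Gamma r^2/T,
\end{equation}
where $C_\alpha$ depends only on $\alpha$ and is fixed at the beginning of Section~\ref{sec:proofmain}.

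\begin{assumption}\label{ass:conc}
There are $\alpha\in(0,1/2)$ and $r>0$ with $r^2\ge T\delta$ such that $Q_t^x$ is $(r,\alpha)$-concentrated for all $x\in\R^d$ and all $t\in\TT$ with $t\le t_*$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:K} and~\ref{ass:conc}, for all $t\in\TT$ and all probability measures $\mu,\nu$,
\begin{equation}\label{eq:main}
\W_2(\mu Q_t,\nu Q_t)\le\sqrt\Gamma\,e^{-t/t_*}\,\W_2(\mu,\nu).
\end{equation}
There is a unique invariant probability measure $\pi_\infty$. This measure and all the laws $Q_t^x$, $t\in\TT$, $x\in\R^d$, satisfy the Poincar\'e inequality with constant $\Gamma r^2$.
\end{theorem}

When $K=0$, the prefactor depends only on $\alpha$ and the rate is $T/(C_\alpha r^2)$. The Ornstein--Uhlenbeck process shows that this is the right order. The next result has stronger conclusions, but we do not track how its constants depend on $\rho$.

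\begin{theorem}\label{thm:LSI}
Under Assumptions~\ref{ass:K} and~\ref{ass:conc}, there is $C$, depending only on $\alpha$ and $\rho$, such that the following holds.
\begin{enumerate}
\item All the laws $Q_t^x$, as well as $\pi_\infty$, satisfy the log-Sobolev and Gaussian isoperimetric inequalities with constant $Cr^2$.
\item For every $p\in[1,\infty]$, \eqref{eq:contraction} holds with $M=C$ and $h=1/(Ct_*)$.
\item For every $p\in[1,\infty)$, \eqref{eq:contraction} holds with $h=1/t_*$ and with $M$ depending only on $\alpha$, $\rho$ and $p$.
\end{enumerate}
\end{theorem}

\subsection{Equivalent conditions and interacting particle systems}

For $t\in(0,\infty]$, let
\[
V(t)=\sup\big\{\Var_{Q_s^x}(f):\ x\in\R^d,\ s\in\TT,\ s\le t,\ f\text{ is $1$-Lipschitz}\big\}.
\]

\begin{corollary}\label{cor:equiv}
Let Assumption~\ref{ass:K} hold with $\delta\le1$. The following are equivalent.
\begin{enumerate}
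\item[(i)] For some $r>0$ and $\alpha\in(0,1/2)$, all the laws $Q_t^x$ are $(r,\alpha)$-concentrated.
\item[(ii)] $V(\infty)<\infty$.
\item[(iii)] The laws $Q_t^x$ satisfy the Poincar\'e inequality with a common constant.
\item[(iv)] The laws $Q_t^x$ satisfy the log-Sobolev inequality with a common constant.
\item[(v)] The contraction \eqref{eq:contraction} holds for some $p\in[1,\infty]$.
\item[(vi)] The contraction \eqref{eq:contraction} holds for all $p\in[1,\infty]$, with common $M$ and $h$.
\end{enumerate}
The constants in each statement can be chosen in terms of $K$, $T$ and the constants in any other statement, independently of $d$ and $\delta$.
\end{corollary}

In particular, every weak $L^1$-Wasserstein contraction in this setting extends to all $p$ without any dependence on the dimension. Since the horizon $t_*$ is finite, there is also a gap in the possible growth rates of $V$.

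\begin{corollary}\label{cor:gap}
For each $\gamma\in(0,2)$ there is $C_\gamma$, depending only on $\gamma$, with the following property. If Assumption~\ref{ass:K} holds with $K>0$ and
\[
V(t)\le\gamma\,\frac TK\log(Kt)\quad\text{for one finite }t\ge C_\gamma/K,
\]
then $V(\infty)<\infty$ and \eqref{eq:contraction} holds for all $p\in[1,\infty]$. Hence either $V$ is bounded or $\liminf_{t\to\infty}V(t)/\log t\ge2T/K$.
\end{corollary}

We now turn to the particle systems of \cite{LMM}. These are the processes \eqref{eq:diffusion} and \eqref{eq:chain} on $(\R^d)^N$ with drift
\[
b_i(\mathbf x)=F(x_i)+G_i(\mathbf x),\qquad i=1,\dots,N.
\]
The interaction need not be weak, exchangeable or of mean-field type.

\begin{corollary}\label{cor:particles}
Fix $T,L>0$ and $\delta\le\min(1,1/(2L))$, and suppose that for each $N$ the drift $b$ is $L$-Lipschitz on $\R^{dN}$. Then \eqref{eq:contraction} holds for $p=2$ with constants independent of $N$ if and only if $V(\infty)$ is bounded in $N$. In that case \textup{(i)--(vi)} all hold uniformly in $N$.

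This happens in particular if there are $C,D>0$ such that, for all $N$, $t$ and $\mathbf x$, the law $Q_t^{\mathbf x}$ is within $\W_1$-distance $D$ of a product of $N$ measures satisfying the Poincar\'e inequality with constant $C$.
\end{corollary}

The last condition is a time-uniform propagation of chaos estimate. Such estimates are usually derived from a contraction, whereas here they imply one.

\subsection{Drifts contractive at infinity and optimality}

For the drifts considered in earlier work, concentration is easy to check.

\begin{corollary}\label{cor:diss}
Let Assumption~\ref{ass:K} hold. Suppose that, for some $R,c>0$, the left-hand side of \eqref{eq:K} is at most $-c|x-y|^2$ whenever $|x-y|\ge R$. Then, for every $\alpha\in(0,1/2)$, all the laws $Q_t^x$ are $(r,\alpha)$-concentrated with
\[
r=R\sqrt{1+2K\delta}+2\Phi^{-1}(1-\alpha)\sqrt{T/c}.
\]
In particular, Theorems~\ref{thm:main} and~\ref{thm:LSI} apply for every $T>0$, with $\alpha=\Phi(-1/2)$ and $\rho=R\sqrt{K(1+2K\delta)/T}+\sqrt{K/c}$.
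\end{corollary}

This removes the condition on $T$ from the weak $L^2$-contraction for a single Euler scheme in \cite{LMM}. For $\delta=0$ and $T\to0$, our Poincar\'e constant and inverse rate are $\exp((KR^2/8+o(1))/T)$. This is the exponent of Eberle's $L^1$ rate \cite{Eberle}. The Poincar\'e bound for gradient drifts in \cite[Remark 2.6]{Lu} has $K(1+K/c)R^2$ in place of $KR^2/8$.

Finally, \eqref{eq:Gamma} gives $T\log t_*\to Kr^2/8$ as $T\to0$. This value is optimal both for the horizon and for the rate.

\begin{proposition}\label{prop:sharp}
Let $d=1$, $\delta=0$, $K,r>0$, $\alpha\in(0,1/2)$ and $0<\Delta<Kr^2/8$. There are drifts $b_1,b_2$ satisfying Assumption~\ref{ass:K} with this $K$ such that the following holds for all small $T$.
\begin{enumerate}
\item For $b_1$, the laws $Q_t^x$ with $t\le e^{\Delta/T}$ are all $(r,\alpha)$-concentrated and $V(e^{\Delta/T})\le r^2/4$, but \eqref{eq:contraction} fails for every $p$, $M$ and $h>0$.
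\item For $b_2$, all the laws $Q_t^x$ are $(r,\alpha)$-concentrated, and \eqref{eq:contraction} forces $h\le e^{-\Delta/T}$, whatever $p$ and $M$ are.
\end{enumerate}
\end{proposition}

Taking $\Delta$ close to $Kr^2/8$ in (1) shows that the first assertion of Corollary~\ref{cor:gap} is false for every $\gamma>2$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

Assumptions~\ref{ass:K} and~\ref{ass:conc} hold throughout this section. We first list the constants. Let
\begin{gather*}
\varepsilon=\frac12-\alpha,\qquad\eta=\frac{\varepsilon^4}{200},\qquad\theta=\Phi\Big(-\frac12\sqrt{2+\rho^2}\Big),\\
C_0=\frac{160\,r^2}{\eta^2\theta},\qquad M_0^2=e(1+\rho^2)\frac{C_0}{r^2},\qquad h_0=\frac T{8C_0},
\end{gather*}
and let $t_1$ be the least element of $\TT$ with $h_0t_1\ge\log M_0$. The quantity $1/\theta$ is at most a universal multiple of $(1+\rho)e^{\rho^2/8}$, and $\delta\le r^2/T$. We can therefore fix $C_\alpha$ in \eqref{eq:Gamma} so that
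\begin{equation}\label{eq:choice}
2C_0\le\Gamma r^2,\qquad M_0^2\le\Gamma,\qquad1/h_0\le t_*,\qquad t_1\le t_*.
\end{equation}
Let $s_0$ be the least element of $\TT$ with $\sigma_{s_0}\ge r$. If $\delta=0$ then $\sigma_{s_0}=r$. If $\delta>0$ then $\sigma_{s+\delta}^2\le3\sigma_s^2+2r^2$ for all $s$. In both cases
\begin{equation}\label{eq:s0}
\begin{gathered}
\sigma_{s_0}^2\le5r^2,\qquad\sigma_{s_0+\delta}^2\le17r^2,\qquad r^2\beta_{s_0}\le1+\rho^2,\\
\Lambda_{s_0}\le1+5\rho^2,\qquad\frac{r^2}{1+5\rho^2}\le2Ts_0\le5r^2.
\end{gathered}
\end{equation}
We will repeatedly use the following consequence of $\Var_m(g)=\frac12\iint(g(x)-g(y))^2\,dm\,dm$. If the values of $g$ on a set $E$ differ by at least $z>0$ from its values on a set $E'$, then
\begin{equation}\label{eq:twosets}
\Var_m(g)\ge z^2\,m(E)\,m(E').
\end{equation}

We are going to stop the Brownian motion at a time that need not belong to $\TT$. The resulting conditional laws lie in the class
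\[
\mathcal M=\big\{\NN(z,vI_d)Q_s:\ z\in\R^d,\ 0\le v\le2T\delta,\ s\in\TT,\ s\le t_*\big\}.
\]
The first step extends the concentration property to these laws without changing $r$.

\begin{proposition}\label{prop:inter}
Every $m=\NN(z,vI_d)Q_s\in\mathcal M$ with $s>0$ is $(r,\frac12-2\eta)$-concentrated.
\end{proposition}

\begin{proof}
For $v=0$ this follows from Assumption~\ref{ass:conc}, so let $v>0$, and hence $\delta>0$. Suppose that $m(A),m(B)\ge\frac12-2\eta$ and $\dist(A,B)>r$. On $\R^d$ with the standard Gaussian measure, consider
\[
w(\zeta)=Q_s\one_A(z+\sqrt v\,\zeta)-\tfrac12.
\]
Since $v\beta_s\le2T\delta\beta_\delta\le3$ and $\Phi'\le1/\sqrt{2\pi}$, the bound \eqref{eq:shift} shows that $w$ is $1$-Lipschitz. Also $|\E w|=|m(A)-\frac12|\le2\eta\le\varepsilon/4$. Put $p_0=\PP(|w|\le\varepsilon/2)$ and $p_\pm=\PP(\pm w>\varepsilon/2)$.

Where $|w|\le\varepsilon/2$ we have $Q_s\one_A\ge\alpha$. There, Assumption~\ref{ass:conc} gives $Q_s\one_B<\alpha$, and so $Q_s\one_{(A\cup B)^c}\ge\varepsilon/2$. As $m((A\cup B)^c)\le4\eta$, we obtain
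\[
p_0\le8\eta/\varepsilon=\varepsilon^3/25\le1/8.
\]
Next, since $w\ge-1/2$,
\[
\frac\varepsilon4\ge\E w\ge\frac\varepsilon2(1-p_0-p_-)-\frac\varepsilon2p_0-\frac12p_-\ge\frac{3\varepsilon}8-p_-.
\]
Thus $p_-\ge\varepsilon/8$, and symmetrically $p_+\ge\varepsilon/8$. One of the two is at least $7/16$. By \eqref{eq:twosets}, the truncation of $w$ to $[-\varepsilon/2,\varepsilon/2]$ has variance at least $7\varepsilon^3/128$. By the Gaussian Poincar\'e inequality, this variance is at most $p_0\le\varepsilon^3/25$. This is a contradiction.
\end{proof}

We next bound from below the energy of a function that separates two sets of probability almost $1/2$. Put $\kappa=\eta\theta/(20r^2)$.

\begin{proposition}\label{prop:balanced}
Let $m\in\mathcal M$, and let $g:\R^d\to[0,1]$ be Lipschitz with $m(g=0)\ge\frac12-\eta$ and $m(g=1)\ge\frac12-\eta$. Then $m(|\nabla g|^2)\ge\kappa$.
\end{proposition}

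\begin{proof}
Write $m=\NN(z,vI_d)Q_s$. If $s\le s_0$, then $m$ satisfies the Poincar\'e inequality with constant $17r^2$, by Proposition~\ref{prop:local}(2) and \eqref{eq:s0}. Since $\Var_m(g)\ge1/5$, we get $m(|\nabla g|^2)\ge1/(85r^2)\ge\kappa$.

If $s>s_0$, then $m=m'Q_{s_0}$, where $m'=\NN(z,vI_d)Q_{s-s_0}$. Define
\[
u(y)=Q_{s_0}^y(g>\tfrac12),\qquad A=\{u\le\theta\},\qquad B=\{u\ge1-\theta\}.
\]
By \eqref{eq:shift} and \eqref{eq:s0}, we have $\dist(A,B)\ge\sqrt{(2+\rho^2)/\beta_{s_0}}>r$. Proposition~\ref{prop:inter} shows that $m'(A)$ or $m'(B)$ is less than $\frac12-2\eta$.

Suppose that $m'(A)<\frac12-2\eta$. For $y\notin A$, \eqref{eq:twosets} gives $\Var_{Q_{s_0}^y}(g)\ge\frac\theta4Q_{s_0}^y(g=0)$. The Poincar\'e inequality for $Q_{s_0}^y$ then yields
\[
5r^2\,m(|\nabla g|^2)\ge\int_{A^c}\Var_{Q_{s_0}^y}(g)\,m'(dy)\ge\frac\theta4\big(m(g=0)-m'(A)\big)\ge\frac{\eta\theta}4.
\]
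If instead $m'(B)<\frac12-2\eta$, we argue in the same way, using $\Var_{Q_{s_0}^y}(g)\ge\frac\theta4Q_{s_0}^y(g=1)$ for $y\notin B$.
\end{proof}

The key step transfers this bound to sets of arbitrarily small probability.

\begin{proposition}\label{prop:stop}
Let $m=Q_t^x$ with $0<t\le t_*$, and let $g:\R^d\to[0,1]$ be Lipschitz. Suppose that $a:=m(g=1)\le1/2$ and $m(0<g<1)\le\eta a$. Then $m(|\nabla g|^2)\ge\kappa a$.
\end{proposition}

\begin{proof}
Start the process at $x$, and let $(\mathcal F_s)_{s\ge0}$ be the augmented filtration of $W$. We define random measures $m_s$ for all real $s\in[0,t]$. If $\delta=0$, let $m_s=Q_{t-s}^{X_s}$. If $\delta>0$, let $m_t$ be the point mass at $X_t$, and for $k\delta\le s<(k+1)\delta\le t$ let
\[
m_s=\NN\Big(\phi(X_{k\delta})+\sqrt{2T}(W_s-W_{k\delta}),\ 2T\big((k+1)\delta-s\big)I_d\Big)\,Q_{t-(k+1)\delta}.
\]
Then $m_s\in\mathcal M$. By the strong Markov property, $m_S$ is the conditional law of $X_t$ given $\mathcal F_S$, for any stopping time $S\le t$.

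The martingale $Y_s=\PP(g(X_t)=1\,|\,\mathcal F_s)$ has a continuous version, because the filtration is Brownian. It starts at $a\le1/2$ and ends in $\{0,1\}$. Let $S$ be the minimum of $t$ and the first time at which $Y_s=1/2$. Then $Y_S\in\{0,1/2\}$, so optional stopping gives $\PP(Y_S=1/2)=2a$. Moreover $\E[m_S(0<g<1)]\le\eta a$, so
\[
\PP\big(m_S(0<g<1)>\eta\big)\le a.
\]
Hence, with probability at least $a$, we have both $m_S(g=1)=1/2$ and $m_S(g=0)\ge\frac12-\eta$. On this event Proposition~\ref{prop:balanced} applies to $m_S$. Therefore
\[
m(|\nabla g|^2)=\E\big[m_S(|\nabla g|^2)\big]\ge\kappa a.\qedhere
\]
\end{proof}

A slicing argument in the manner of Maz'ya (see \cite[Chapter 8]{BGL}) now gives the Poincar\'e inequality up to time $t_*$.

\begin{proposition}\label{prop:poincare}
For all $x$ and all $t\in\TT$ with $t\le t_*$, the measure $m=Q_t^x$ satisfies the Poincar\'e inequality with constant $C_0$.
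\end{proposition}

\begin{proof}
We may assume $t>0$. By truncation, and by splitting a function at its median, it is enough to prove $m(f^2)\le C_0\,m(|\nabla f|^2)$ for bounded Lipschitz $f\ge0$ with $m(f>0)\le1/2$. For $k\ge0$ put
\[
a_k=\tfrac12(1+\eta)^{-k},\qquad\ell_k=\inf\{\ell\ge0:\ m(f>\ell)\le a_k\},\qquad d_k=\ell_{k+1}-\ell_k.
\]
Then $\ell_0=0$ and $m(f>\ell_k)\le a_k\le m(f\ge\ell_k)$. When $d_k>0$, the function $g_k=\min(1,(f-\ell_k)_+/d_k)$ satisfies
\[
a_{k+1}\le m(g_k=1)\le\tfrac12,\qquad m(0<g_k<1)\le a_k-a_{k+1}=\eta a_{k+1}.
\]
Since $m$ is absolutely continuous, Proposition~\ref{prop:stop} gives
\[
\kappa\,a_{k+1}d_k^2\le\int_{\{\ell_k<f<\ell_{k+1}\}}|\nabla f|^2\,dm.
\]
On the other hand, $f\le\sum_kd_k\one_{\{f>\ell_k\}}$ holds $m$-almost everywhere. As $\sum_{i\in\mathbb Z}(1+\eta)^{-|i|/2}\le5/\eta$, we conclude that
\[
m(f^2)\le\sum_{j,k}d_jd_k\sqrt{a_ja_k}\,(1+\eta)^{-|j-k|/2}\le\frac5\eta\sum_ka_kd_k^2\le\frac8{\eta\kappa}\,m(|\nabla f|^2).
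\]
The last constant equals $C_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f$ be bounded and Lipschitz. Fix $x$ and $t\in\TT$ with $s_0\le t\le t_*$, and set $\psi(s)=\Var_{Q_s^x}(Q_{t-s}f)$. For $s,u\in\TT$ with $u>0$ and $s+u\le t$, the law of total variance, \eqref{eq:revP} and Proposition~\ref{prop:poincare} give
\[
\psi(s+u)-\psi(s)=\int\Var_{Q_u^y}(Q_{t-s-u}f)\,Q_s^x(dy)\ge\frac1{\beta_u}Q_s^x\big(|\nabla Q_{t-s}f|^2\big)\ge\frac{\psi(s)}{\beta_uC_0}.
\]
If $\delta>0$, we take $u=\delta$ and use $1/\beta_\delta\ge\frac23T\delta$ together with $1+\frac23z\ge e^{z/2}$ for $z=T\delta/C_0\in[0,1]$. If $\delta=0$, we iterate with $u=(t-s_0)/n$ and let $n\to\infty$, noting that $1/\beta_u\sim2Tu$. In both cases
\[
\psi(s_0)\le e^{-4h_0(t-s_0)}\psi(t).
\]
Now $|\nabla Q_tf|^2(x)\le\beta_{s_0}\psi(s_0)$ by \eqref{eq:revP}, and $\psi(t)\le C_0Q_t|\nabla f|^2(x)$ by Proposition~\ref{prop:poincare}. Since $4h_0s_0\le1$ by \eqref{eq:s0}, we obtain
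\begin{equation}\label{eq:gradshort}
|\nabla Q_tf|^2\le M_0^2e^{-4h_0t}\,Q_t|\nabla f|^2.
\end{equation}
This also holds for $t<s_0$, by Proposition~\ref{prop:local}(1), because $\Lambda_{s_0}\le M_0^2/e$.

At time $t_1\le t_*$, the factor in \eqref{eq:gradshort} is at most $e^{-2h_0t_1}\le1/2$. We write an arbitrary $t\in\TT$ as a multiple of $t_1$ plus a remainder and iterate. With \eqref{eq:choice}, this gives
\begin{equation}\label{eq:grad}
|\nabla Q_tf|^2\le M_0^2e^{-2h_0t}\,Q_t|\nabla f|^2\le\Gamma e^{-2t/t_*}\,Q_t|\nabla f|^2\quad\text{for all }t\in\TT.
\end{equation}
We now use Kuwada's duality \cite[Theorem 2.2]{Kuwada}. For conjugate exponents $p,q\in(1,\infty)$, it states that the bound $|\nabla Q_tf|\le w\,(Q_t|\nabla f|^q)^{1/q}$ for all bounded Lipschitz $f$ is equivalent to $\W_p(\mu Q_t,\nu Q_t)\le w\,\W_p(\mu,\nu)$ for all $\mu,\nu$. Hence \eqref{eq:grad} proves \eqref{eq:main}.

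If $Q_t^x$ satisfies the Poincar\'e inequality with constant $2C_0$, then so does $Q_{t+t_1}^x$. Indeed,
\[
\Var_{Q_{t+t_1}^x}(f)=\int\Var_{Q_{t_1}^y}(f)\,Q_t^x(dy)+\Var_{Q_t^x}(Q_{t_1}f)\le\Big(C_0+\frac12\cdot2C_0\Big)Q_{t+t_1}|\nabla f|^2(x).
\]
By induction, all transition laws satisfy it with constant $2C_0\le\Gamma r^2$. Finally, $Q_t$ preserves finite second moments. So \eqref{eq:main} and the Banach fixed point theorem provide an invariant measure $\pi_\infty$ with $Q_t^x\to\pi_\infty$ for every $x$. This measure is therefore unique, and it inherits the Poincar\'e inequality.
\end{proof}

\section{Proof of Proposition~\ref{prop:local}}\label{sec:local}

\emph{Items (1)--(3) for $\delta>0$.} Item (1) follows by driving the two chains with the same noise. For $t=n\delta$, the point $X_t$ is a function of $n$ standard Gaussian vectors. By the Cauchy--Schwarz inequality, its squared Lipschitz constant is at most $2T\delta\sum_{j<n}\Lambda_{j\delta}=\sigma_t^2$. If the starting point has law $\NN(x,vI_d)$, this bound becomes $\sigma_t^2+v\Lambda_t\le\sigma_{t+\delta}^2$. The Gaussian Poincar\'e, log-Sobolev and isoperimetric inequalities pass to Lipschitz images, and the log-Sobolev inequality implies Talagrand's with the same constant \cite{OV,BGL}. This proves (2).

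For (3), recall that by the Neyman--Pearson lemma the standard Gaussian measure $\mathsf g$, in any dimension, satisfies
\begin{equation}\label{eq:NP}
\big|\Phi^{-1}(\mathsf g(E+a))-\Phi^{-1}(\mathsf g(E))\big|\le|a|\quad\text{whenever }0<\mathsf g(E)<1.
\end{equation}
We may assume that neither $A$ nor $A^c$ is Lebesgue-null. Then \eqref{eq:NP} gives (3) for $t=\delta$. Suppose that $u=\Phi^{-1}(Q_t\one_A)$ is $\sqrt{\beta_t}$-Lipschitz, and put $\varsigma=\sqrt{2T\delta}$. We have $Q_{t+\delta}^x(A)=\mathsf g(E_{\phi(x)})$, where
\[
E_z=\{(\zeta,\xi)\in\R^d\times\R:\ \xi\le u(z+\varsigma\zeta)\}.
\]
For $a\in\R^d$ and $\lambda\in[0,1]$, the translate of $E_z$ by $-(\lambda a/\varsigma,\ (1-\lambda)\sqrt{\beta_t}|a|)$ is contained in $E_{z+a}$. For the best $\lambda$, this vector has length $|a|(\varsigma^2+1/\beta_t)^{-1/2}$. By \eqref{eq:NP}, the squared Lipschitz constant of $\Phi^{-1}(Q_{t+\delta}\one_A)$ is at most $\Lambda_\delta/(\varsigma^2+1/\beta_t)=\beta_{t+\delta}$. This completes the induction.

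\emph{Items (1)--(3) for $\delta=0$.} Item (1) follows from the synchronous coupling and Gronwall's lemma. Absolute continuity follows from Girsanov's theorem. Since $b$ is Lipschitz, the Euler schemes with step $t/n$ satisfy \eqref{eq:K} with constants $K_n\to K$, and their laws at time $t$ converge weakly to $Q_t^x$. The Poincar\'e and log-Sobolev inequalities pass to the limit for smooth test functions, and then extend to Lipschitz ones by mollification. The isoperimetric inequality passes to the limit by the portmanteau theorem. The bound \eqref{eq:shift} passes to the limit for finite unions of boxes, and then extends to Borel sets by approximation in $Q_t^x+Q_t^y$.

\emph{Item (4).} By \eqref{eq:shift}, the measures $Q_t^x$, $x\in\R^d$, are equivalent, and $Q_tf$ is Lipschitz for bounded $f$. Let $J=dQ_t^y/dQ_t^x$ and $a=\sqrt\beta|x-y|$, and let $Z$ be a real standard normal variable. For $\lambda>0$,
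\[
\int(J-\lambda)_+\,dQ_t^x=\sup_A\big(Q_t^y(A)-\lambda Q_t^x(A)\big)\le\sup_{z\in\R}\big(\Phi(z+a)-\lambda\Phi(z)\big)=\E\big(e^{aZ-a^2/2}-\lambda\big)_+.
\]
Integrating against $p(p-1)\lambda^{p-2}\,d\lambda$ gives \eqref{eq:renyi}. For $p=2$, the Cauchy--Schwarz inequality yields $|Q_tf(y)-Q_tf(x)|^2\le(e^{a^2}-1)\Var_{Q_t^x}(f)$. Letting $y\to x$ gives \eqref{eq:revP}.

For \eqref{eq:revLS} we may assume $Q_tf>0$. H\"older's inequality and \eqref{eq:renyi} give, for $\xi>0$,
\[
\log Q_tf(y)\le\frac{\log Q_t(f^{1+\xi})(x)}{1+\xi}+\frac{a^2}{2\xi}=\log Q_tf(x)+\xi\,\frac{\Ent_{Q_t^x}(f)}{Q_tf(x)}+\frac{a^2}{2\xi}+O(\xi^2).
\]
At a point $x$ where $Q_tf$ is differentiable, take $\xi=\lambda|x-y|$ and let $y\to x$. We find
\[
|\nabla\log Q_tf|(x)\le\lambda\,\frac{\Ent_{Q_t^x}(f)}{Q_tf(x)}+\frac\beta{2\lambda}.
\]
Optimising over $\lambda>0$ proves \eqref{eq:revLS}.\qed

\section{Proof of Theorem~\ref{thm:LSI}}\label{sec:LSI}

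In this section $C$ denotes a constant that depends only on $\alpha$ and $\rho$ and may change from line to line. We keep $s_0$ from Section~\ref{sec:proofmain}, and write $\sigma=\sigma_{s_0}$, $\beta=\beta_{s_0}$ and $\vartheta=e^{-s_0/t_*}$. By \eqref{eq:s0}, we have $1/C\le s_0/t_*\le C$.

\emph{Step 1: the log-Sobolev inequality.} We claim that there is an integer $k\le C$ such that, with $\tau=ks_0$, all $t>\tau$ and all bounded measurable $f\ge0$ satisfy
\begin{equation}\label{eq:factor}
\Ent_{Q_t^x}(f)\le C\int\Ent_{Q_\tau^y}(f)\,Q_{t-\tau}^x(dy).
\end{equation}
The proof starts from the coupling argument for transport inequalities used in \cite{DGW}. Normalise $f$ so that $Q_tf(x)=1$. For $t>s_0$, choose times $0=u_0<u_1<\dots<u_n=t$ with $u_1\le s_0$ and all other gaps equal to $s_0$. Put
\begin{gather*}
P_j=Q_{u_{j+1}-u_j},\qquad m_j=Q_{u_j}^x,\qquad f_j=Q_{t-u_j}f,\qquad\nu_j=f_jm_j,\\
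\tilde P_j(y,dz)=\frac{f_{j+1}(z)}{f_j(y)}P_j(y,dz).
\end{gather*}
Here $f_j>0$ for $j<n$, by \eqref{eq:shift}. We have $\nu_0=m_0$ and $\nu_{j+1}=\nu_j\tilde P_j$. The entropies $H_j=\HH(\nu_j|m_j)$ satisfy $H_0=0$ and
\[
e_j:=H_{j+1}-H_j=\int\HH\big(\tilde P_j(y,\cdot)\,|\,P_j(y,\cdot)\big)\,\nu_j(dy)\ge0.
\]
Talagrand's inequality for $P_j(y,\cdot)$ gives $\W_2^2(\nu_{j+1},\nu_jP_j)\le2\sigma^2e_j$. By the triangle inequality, \eqref{eq:main} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tele}
\W_2^2(\nu_{n-1},m_{n-1})\le\Big(\sqrt{2\Gamma}\,\sigma\sum_{j\le n-2}\vartheta^{n-2-j}\sqrt{e_j}\Big)^2\le\frac{2\Gamma\sigma^2}{1-\vartheta}\sum_{j\le n-2}\vartheta^{n-2-j}e_j.
\end{equation}
Next, for any probability measure $\omega$, the variational formula for entropy and \eqref{eq:renyi} with $p=2$ give
\[
\HH(\omega|Q_{s_0}^{y'})=\HH(\omega|Q_{s_0}^y)+\int\log\frac{dQ_{s_0}^y}{dQ_{s_0}^{y'}}\,d\omega\le2\HH(\omega|Q_{s_0}^y)+\beta|y-y'|^2.
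\]
Apply this to $\omega=\tilde P_{n-1}(y,\cdot)$ and integrate over an optimal coupling of $\nu_{n-1}$ and $m_{n-1}$. Joint convexity of $\HH$ and \eqref{eq:tele} yield
\[
H_n\le2e_{n-1}+D\sum_{j\le n-2}\vartheta^{n-2-j}e_j,\qquad D:=2+\frac{2\Gamma\sigma^2\beta}{1-\vartheta}\le C.
\]
Choose $k\le C$ with $D\vartheta^{k-1}\le1/2$. If $t>ks_0$, the terms with $j<n-k$ contribute at most $H_n/2$, and the remaining terms at most $D(H_n-H_{n-k})$. Thus $H_n\le2D(H_n-H_{n-k})$, which is \eqref{eq:factor}.

Since $\sigma_\tau^2\le k\Lambda_{s_0}^k\sigma^2\le Cr^2$, Proposition~\ref{prop:local}(2) and \eqref{eq:factor} give the log-Sobolev inequality with constant $Cr^2$ for all $Q_t^x$.

\emph{Step 2: the isoperimetric inequality.} Let $\II=\Phi'\circ\Phi^{-1}$. This function is symmetric about $1/2$, and on $(0,1/2]$ it is comparable to $a\sqrt{\log(1/a)}$ up to universal factors. The case $t\le\tau$ is covered by Proposition~\ref{prop:local}(2), so let $t>\tau$. Put $m=Q_t^x$ and $m'=Q_{t-\tau}^x$. Take a set $A$ with $a=m(A)\in(0,1/2]$, and let $u=Q_\tau\one_A$. Then \eqref{eq:factor} reads
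\[
a\log(1/a)\le C\int u\log(1/u)\,dm'.
\]
Let $l\ge2$. Where $u\le a^l$, the integrand is at most $l2^{1-l}a\log(1/a)$. We fix $l$, depending only on $\alpha$ and $\rho$, so that this part contributes at most half of the left-hand side. Where $u>a^l$, the integrand is at most a universal multiple of $\II(u)\sqrt{l\log(1/a)}$. It follows that
\[
\II(a)\le C\int\II(u)\,dm'.
\]
Passing to complements, this holds for every $a\in(0,1)$. Fatou's lemma and the isoperimetric inequality for $Q_\tau^y$ now give
\[
\liminf_{z\downarrow0}\frac{m(A_z)-m(A)}z\ge\frac1{\sigma_\tau}\int\II(u)\,dm'\ge\frac{\II(m(A))}{\ell},\qquad\text{for some }\ell\le Cr.
\]
Apply this to each of the sets $A_z$. The non-decreasing function $z\mapsto\Phi^{-1}(m(A_z))$ then has lower right derivative at least $1/\ell$ wherever it is finite. Enlarging $\ell$ so that $\ell\ge\sigma_\tau$, we obtain for all $t$ and $x$
\begin{equation}\label{eq:iso}
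\Phi^{-1}(Q_t^x(A_z))\ge\Phi^{-1}(Q_t^x(A))+z/\ell.
\end{equation}
Both inequalities pass to the weak limit $\pi_\infty$. This proves (1).

\emph{Step 3: contraction of $\W_\infty$.} Let $t\ge s_0$, and let $A$ be a Borel set such that $u=Q_t\one_A$ takes values in $(0,1)$. The function $\mathcal E(s)=\Ent_{Q_s^x}(Q_{t-s}\one_A)$ is non-decreasing, and $\mathcal E(t)=u(x)\log(1/u(x))$. For $s_0\le s\le t-s_0$, \eqref{eq:revLS} and Step 1 give
\[
\mathcal E(s+s_0)-\mathcal E(s)\ge\frac1{2\beta}\int\frac{|\nabla Q_{t-s}\one_A|^2}{Q_{t-s}\one_A}\,dQ_s^x\ge\frac{\mathcal E(s)}C.
\]
Hence $\mathcal E(s_0)\le Ce^{-2h_1t}\mathcal E(t)$ for some $h_1\ge1/(Ct_*)$. Using \eqref{eq:revLS} once more, we get
\[
|\nabla u|^2\le Cr^{-2}e^{-2h_1t}\,u^2\log(1/u)\quad\text{almost everywhere}.
\]
The same bound holds with $1-u$ in place of $u$. So the Lipschitz function $\Phi^{-1}(u)$ has gradient at most $Cr^{-1}e^{-h_1t}$. In other words,
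\begin{equation}\label{eq:better}
\text{for }t\ge s_0,\ \eqref{eq:shift}\text{ holds with the constant }\beta_t':=Cr^{-2}e^{-2h_1t}.
\end{equation}
For the remaining sets $A$, the function $Q_t\one_A$ is identically $0$ or $1$ and there is nothing to prove.

Combining \eqref{eq:better} with \eqref{eq:iso}, we find $Q_t^x(A)\le Q_t^y(A_z)$ for all closed $A$, where $z=\ell\sqrt{\beta_t'}\,|x-y|$. By Strassen's theorem \cite{Strassen}, this is equivalent to $\W_\infty(Q_t^x,Q_t^y)\le z$. Together with Proposition~\ref{prop:local}(1) for $t<s_0$, we obtain
\[
\W_\infty(Q_t^x,Q_t^y)\le Ce^{-t/(Ct_*)}|x-y|\quad\text{for all }t\in\TT.
\]
Convexity of $\W_p^p$ gives (2) for finite $p$, and the case $p=\infty$ follows by letting $p\to\infty$.

\emph{Step 4: the rate for finite $p$.} For $p\le2$, item (3) follows from \eqref{eq:main} for point masses and convexity. Let $p>2$ and $q=p/(p-1)$. Let $s$ be the least positive multiple of $s_0$ with $(p-1)\beta_s'\le1/(4\ell^2)$. Then $s/t_*$ and $\Lambda_s$ are bounded in terms of $\alpha$, $\rho$ and $p$. By Proposition~\ref{prop:local}(1), it is enough to consider $t\ge s$.

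Let $g\ge0$ be bounded with $Q_t(g^q)(x)=1$. The set $B=\{Q_s(g^q)\le2\}$ satisfies $Q_{t-s}^x(B)\ge1/2$. H\"older's inequality, \eqref{eq:renyi} and \eqref{eq:better} give
\[
(Q_sg)^2\le4\exp\big(\dist(\cdot,B)^2/(4\ell^2)\big).
\]
By \eqref{eq:iso}, we have $Q_{t-s}^x(\dist(\cdot,B)>z)\le e^{-z^2/(2\ell^2)}$. Therefore $Q_{t-s}^x((Q_sg)^2)\le8$. By homogeneity we may apply this to $g=|\nabla f|$. With \eqref{eq:grad} and Proposition~\ref{prop:local}(1), it yields
\[
|\nabla Q_tf|^2\le\Gamma e^{-2(t-s)/t_*}\Lambda_s\,Q_{t-s}\big((Q_s|\nabla f|)^2\big)\le8\Gamma\Lambda_s\,e^{-2(t-s)/t_*}\big(Q_t|\nabla f|^q\big)^{2/q}.
\]
Kuwada's duality concludes the proof.\qed

\section{Proofs of Corollaries~\ref{cor:equiv}--\ref{cor:diss}}\label{sec:cor}

Suppose that $m(A),m(B)\ge\alpha$, and let $f=\dist(\cdot,A)$. For every $a\in\R$,
\begin{equation}\label{eq:moments}
m(|f-a|)\ge\alpha\dist(A,B),\qquad m(|f-a|^2)\ge\frac\alpha2\dist(A,B)^2.
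\end{equation}
In particular, the laws $Q_s^x$ with $s\le t$ are $(\sqrt{2V(t)/\alpha},\alpha)$-concentrated.

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
If (i) holds, then Assumption~\ref{ass:conc} holds with $\max(r,\sqrt T)$ in place of $r$. Theorem~\ref{thm:LSI} then gives (iv) and (vi). The implications (iv)$\Rightarrow$(iii)$\Rightarrow$(ii) and (vi)$\Rightarrow$(v) are standard, and (ii)$\Rightarrow$(i) follows from \eqref{eq:moments}.

It remains to derive (ii) from (v). Let $f$ be $1$-Lipschitz. Since $\W_1\le\W_p$, the function $Q_sf$ is $Me^{-hs}$-Lipschitz. For $t=nu$ with $u\in\TT\setminus\{0\}$, the law of total variance and Proposition~\ref{prop:local}(2) give
\[
\Var_{Q_t^x}(f)=\sum_{j=0}^{n-1}\int\Var_{Q_u^y}(Q_{ju}f)\,Q_{t-(j+1)u}^x(dy)\le\frac{M^2\sigma_u^2}{1-e^{-2hu}}.
\]
Taking $u=\delta$, or letting $u\to0$ when $\delta=0$, we get $V(\infty)\le TM^2(2+1/h)$.
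\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Fix $\alpha\in(\gamma/4,1/2)$ and set $r^2=\frac{2\gamma T}{\alpha K}\log(Kt)$. By \eqref{eq:moments}, all transition laws up to time $t$ are $(r,\alpha)$-concentrated. We have $\rho^2=\frac{2\gamma}\alpha\log(Kt)$, and hence
\[
Kt_*=C_\alpha\rho^2(1+\rho)^3(Kt)^{\gamma/(4\alpha)}.
\]
When $Kt$ is large enough in terms of $\gamma$, this gives $t_*\le t$, and also $r^2\ge T/K\ge T\delta$. So Assumption~\ref{ass:conc} holds and Theorems~\ref{thm:main} and~\ref{thm:LSI} apply.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:particles}]
Assumption~\ref{ass:K} holds with $K=2L$ for every $N$, so the first part follows from Corollary~\ref{cor:equiv}. For the second part, the Poincar\'e inequality tensorises. Hence every $1$-Lipschitz $f$ satisfies $Q_t^{\mathbf x}(|f-a|)\le D+\sqrt C$, where $a$ is the mean of $f$ under the product measure. By \eqref{eq:moments}, condition (i) holds with $\alpha=1/4$ and $r=4(D+\sqrt C)$.
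\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diss}]
First let $\delta>0$. The hypothesis says that $|\phi(x)-\phi(y)|^2\le(1-2c\delta)|x-y|^2$ when $|x-y|\ge R$. In particular $2c\delta\le1$. Put $\lambda=\sqrt{1-2c\delta}$ and $R'=R\sqrt{1+2K\delta}$. Considering the cases $|x-y|\ge R$ and $|x-y|<R$ separately, we find
\[
(|\phi(x)-\phi(y)|-R')_+\le\lambda\,(|x-y|-R')_+\quad\text{for all }x,y.
\]
Regard $X_{n\delta}$, with a fixed starting point, as a function of the standard Gaussian vector $\zeta=(\zeta_1,\dots,\zeta_n)$ of normalised increments. By induction and the Cauchy--Schwarz inequality,
\[
|X_{n\delta}(\zeta)-X_{n\delta}(\zeta')|\le R'+\sqrt{2T\delta}\sum_{k=1}^n\lambda^{n-k}|\zeta_k-\zeta_k'|\le R'+\sqrt{T/c}\,|\zeta-\zeta'|.
\]
By the Gaussian isoperimetric inequality, two sets of Gaussian measure at least $\alpha$ are at distance at most $2\Phi^{-1}(1-\alpha)$. Applying this to the preimages of $A$ and $B$ proves the concentration.

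For $\delta=0$, approximate $Q_t^x$ by the Euler schemes with step $t/n$, whose constants converge to $K$ and $c$. Suppose that $Q_t^x(A),Q_t^x(B)\ge\alpha$, and let $\alpha'<\alpha$ and $z>0$. For large $n$, the sets $A_z$ and $B_z$ have mass at least $\alpha'$ under the approximating laws. We apply the discrete bound and then let $n\to\infty$, $z\to0$ and $\alpha'\to\alpha$.

Finally, for $\alpha=\Phi(-1/2)$ we have $r^2\ge T/c\ge T\delta$, so Assumption~\ref{ass:conc} holds.
\end{proof}

\section{Optimality of the exponent}\label{sec:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Choose $0<2a<R<r$ with $KaR/4>\Delta$, and put $\lambda=Ka/(R/2-a)$. Let $b_2$ be the continuous odd function with slope $K$ on $[-a,a]$ and slope $-\lambda$ elsewhere. It vanishes at $\pm R/2$. Let $b_1$ be the $R$-periodic function that agrees with $b_2$ on $[-R/2,R/2]$. Both drifts satisfy Assumption~\ref{ass:K}. The potentials $U_i(x)=-\int_{R/2}^xb_i$ are even and non-negative, with $U_i(R/2)=0$ and $U_i(0)=KaR/4$.

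\emph{The periodic drift.} The law $Q_t^{x+R}$ is the translate of $Q_t^x$ by $R$. Thus $\W_p(Q_t^{x+R},Q_t^x)=R$ for all $t$ and $p$, and \eqref{eq:contraction} fails. To prove concentration, set
\[
Z_\pm=\int_0^Re^{\pm U_1/T},\qquad g(x)=\frac R{Z_+}\int_0^xe^{U_1/T},
\]
and let $\mu$ have density $e^{-U_1/T}/Z_-$ on $[0,R]$. Let $Y$ solve \eqref{eq:diffusion} with $Y_0\sim\mu$ independent of $W$. Then $Y$ is stationary modulo $R$. By It\^o's formula, $g(Y_t)$ is a martingale with
\[
\E\big(g(Y_t)-g(Y_0)\big)^2=2Tt\,\mu(g'^2)=\frac{2TtR^2}{Z_+Z_-}.
\]
As $T\to0$, we have $T\log(Z_+Z_-)\to KaR/4>\Delta$. So this expression tends to zero uniformly in $t\le e^{\Delta/T}$.

The function $g(x)-x$ is periodic and bounded by $R$. As $T\to0$, the measure $\mu$ converges to the point mass at $R/2$, and $g\to R/2$ locally uniformly on $(0,R)$. Hence $\int|g(x)-x|^2\mu(dx)\to0$. By the triangle inequality in $L^2$,
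\[
\sup_{t\le e^{\Delta/T}}\E|Y_t-R/2|^2\longrightarrow0.
\]
Now let $X$ start at $x\in[-R/2,R/2]$ and be driven by the same Brownian motion. The event $\{Y_0\ge R/2\}$ has probability $1/2$, is independent of $X$, and implies $X_t\le Y_t$ for all $t$. Therefore $\E(X_t-R/2)_+^2\le2\E|Y_t-R/2|^2$. By symmetry,
\[
\E(|X_t|-R/2)_+^2\longrightarrow0,
\]
uniformly in $x\in[-R/2,R/2]$ and $t\le e^{\Delta/T}$. For small $T$, it follows that $\E X_t^2\le r^2/4$ and $\PP(|X_t|\le r/2)>1-\alpha$. The first bound controls the variance of every $1$-Lipschitz function. The second shows that every set of mass at least $\alpha$ meets $[-r/2,r/2]$. Other starting points are covered by periodicity, which proves (1).

\emph{The double well.} For $y>x$ we have
\[
b_2(y)-b_2(x)\le-\lambda(y-x)+2a(K+\lambda)=-\lambda(y-x-R).
\]
So Corollary~\ref{cor:diss} applies with any radius $R_1\in(R,r)$ and $c=\lambda(1-R/R_1)$. For small $T$, all transition laws are thus $(r,\alpha)$-concentrated.

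The process is reversible with respect to $\pi\propto e^{-U_2/T}$. Choose $z\in(0,a)$ with $U_2(z)>\Delta$, and let $f(x)=\max(-1,\min(1,x/z))$. If \eqref{eq:contraction} holds, then $Q_tf$ is odd and $Me^{-ht}/z$-Lipschitz, so $\pi(fQ_tf)=O(e^{-ht})$ as $t\to\infty$. The spectral theorem and Jensen's inequality give
\[
\pi(fQ_tf)\ge\pi(f^2)\exp\Big(-t\,\frac{T\pi(f'^2)}{\pi(f^2)}\Big).
\]
Hence $h\le T\pi(f'^2)/\pi(f^2)$. As $T\to0$, we have $\pi(f^2)\to1$ and $T\log\pi(f'^2)\to-U_2(z)<-\Delta$. This proves (2).
\end{proof}

\end{document}
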